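# Reconstructing Random Lattice Point Sets from Exact Distance Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many points of the grid $\{0,\dots,K\}^D$ can be reconstructed from their unlabeled Euclidean distances. The $N$ points are chosen uniformly at random, the distances and their multiplicities are exact, and $D$ is fixed. For every $D\ge3$ the answer has order $K^2$, which is the order of the number of distinct distances in the grid. If $K^\epsilon\le N\le c_0K^2$, with $c_0=c_0(D,\epsilon)>0$, then with high probability every subset of the grid with the same distance distribution is congruent to the true set, and a polynomial-time algorithm finds one. If $N$ exceeds a larger multiple of $K^2$ and at most half of the grid is occupied, then with high probability exponentially many noncongruent subsets share the distribution. In the plane we prove uniqueness and recovery for $K^\epsilon\le N\le K^{2-\epsilon}$. The known uniqueness theorems for generic points concern configurations whose distances are all different, whereas at our threshold the average multiplicity of a distance has order $N$.

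**Index terms—** unassigned distance geometry, distance distribution, homometric sets, sums of squares, spatial coupling.

## 1 Introduction

In the unassigned distance geometry problem (uDGP), a point set must be recovered from a list of its pairwise distances that does not say which pair produced which entry. A motivating case is the determination of a nanostructure from its pair distribution function [13]. When atoms occupy lattice sites, many pairs have the same length, and much of the information lies in the multiplicities.

Huang and Dokmanić [11] gave a formulation that works directly with multiplicities. They divide a region of $\mathbb R^D$ into $M$ unit cells and encode a set $X$ by its indicator vector $\mathbf x$. We take the cells to be $\Omega=\{0,\dots,K\}^D$, so $M=(K+1)^D$, and we index distances by their squares. Let $\mathcal R$ be the set of squared distances in $\Omega$. The measurements are the frequencies

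$$F_X(y)=\mathbf x^T\mathbf A_y\mathbf x=\#\{(u,v)\in X^2:|u-v|^2=y\},\qquad y\in\mathcal R,\tag{1.1}$$

where the 0–1 matrix $\mathbf A_y$ marks the pairs of cells at squared distance $y$. Their relaxed program is

$$\min_{\mathbf z}\ J\big((\mathbf z^T\mathbf A_y\mathbf z)_y,\,F_X\big)\quad\text{subject to}\quad \mathbf z\in[0,1]^M,\ \ \|\mathbf z\|_1=N,\tag{1.2}$$

where the loss $J$ is smallest exactly when its arguments agree. The measurement at $y=0$ forces every global optimizer to be binary [11, Lemma 2.1]. The global optimizers are therefore the sets $X'\subset\Omega$ with $F_{X'}=F_X$.

The theorems of [11] concern convergence to a global optimizer. They do not say whether that optimizer is the set that was measured. On a line, (1.1) supplies one measurement per cell. For $D\ge3$, however, the three-square theorem gives

$$K^2/2\le|\mathcal R|\le DK^2+1,$$

so there are far fewer measurements than cells. *How many points can these measurements determine?*

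### 1.1 Prior work

Boutin and Kemper [3] proved that generic configurations are determined by their distance distributions. Gortler, Theran and Thurston [6] extended this to the unlabeled edge lengths of generically globally rigid graphs for $D\ge2$. These results do not apply to sets with repeated distances, and repetition is unavoidable in $\Omega$ once $N$ exceeds a constant multiple of $K$. The build-up algorithm TRIBOND [9] is likewise designed for mostly distinct distances. LIGA [13] handles highly symmetric structures, but has no recovery guarantee.

Lemke, Skiena and Smith [14] developed backtracking from the largest distance and studied how many sets can share a distance list. Jaganathan and Hassibi [12] recovered random subsets of $\{0,\dots,K\}$ of size $O(K^{1/2-\epsilon})$ in polynomial time. On a line, the distances give the autocorrelation of $\mathbf x$. In higher dimensions they give only its sums over spheres. We know of no earlier uniqueness theorem or polynomial-time guarantee for random subsets of $\Omega$ with $D\ge2$ and $N\gg K$.

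Our decoder borrows from the pooled data problem, where a sparse binary vector is recovered from subset sums. Hahn-Klimroth, van der Hofstad, Müller and Riddlesden [10], extending work of Hahn-Klimroth and Müller, removed a logarithmic factor there by combining a spatially coupled design with harmonic weights. Their measurements are linear and are drawn independently of the signal. The measurements (1.1) are quadratic and are fixed by the geometry.

### 1.2 Proposed approach

Let $X$ be a uniformly random $N$-subset of $\Omega$. The following statements hold with probability tending to one as $K\to\infty$.

- If $D\ge2$ and $K^\epsilon\le N\le\min\{c_0K^2,K^{D-\epsilon}\}$, then (1.2) has a unique global optimizer up to congruence, and it can be found in polynomial time (Theorem 3.3).
- If $D\ge3$ and $(1+\gamma)|\mathcal R|/(D-2)\le N\le M/2$ for a fixed $\gamma>0$, then (1.2) has exponentially many noncongruent global optimizers (Theorem 3.4).

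Call the points of $X$ near the corners of the cube *anchors*. We decide the other cells from the outside inward. After the pairs already found are subtracted, the largest remaining distances all join an undecided point to an anchor, so their frequencies are linear in the undecided cells.

Informally, the count associated with the $j$-th closest anchor to a corner carries interference of variance about $jN/K^2$. Weighting it by $1/j$ gives a signal-to-noise ratio of order $(K^2/N)\log K$. This logarithm pays for a union bound over all cells.

For uniqueness we must also exclude solutions with different anchors. We use the points near the center of the cube, which have no influence on the early decisions of the decoder. Their distances to the anchors must reappear in a competing solution, and they tie all the corners into one rigid structure.

## 2 Reconstruction from the corners inward

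Fix $D\ge2$ and $0<\epsilon\le1$. Except in Theorem 3.4 and its proof, we assume

$$K^\epsilon\le N\le\min\{c_0K^2,\ K^{D-\epsilon}\},\tag{2.1}$$

where $c_0\le1$ is chosen in Lemma 2.3. The constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $D$ and $\epsilon$, and $K$ is large.

**Scales.** Put $p=N/M$, $\ell=p^{-1/D}$ and $\delta=\epsilon/D$. Then $K^\delta\le\ell\le2K^{1-\delta}$. Define

$$\lambda=\lfloor K^{\delta/(200D)}\rfloor,\qquad t_j=\lceil\ell\lambda^j\rceil\quad(1\le j\le6),\qquad T=t_3 .$$

These satisfy

$$pt_j^D\asymp\lambda^{jD},\qquad \lambda^{100D}(1/\ell+\ell/K)\le3K^{-\delta/2}.\tag{2.2}$$

**Geometry.** Translate the lattice so that $\Omega$ is centered at the origin. Let $L=K/2+t_1$, and let $\bar\Omega$ be the slightly larger grid of cells in $[-L,L]^D$.

Let $\mathcal G$ consist of the maps $u\mapsto\pi u+\tau$, where $\pi$ is a signed permutation matrix, $\tau\in\mathbb Z^D$ and $\|\tau\|_\infty\le t_1$. Each of them maps $\Omega$ into $\bar\Omega$.

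For $v,a\in\bar\Omega$, define

$$\phi(v)=\sum_i(L+|v_i|)^2,\qquad d(a)=\sum_i(L-|a_i|).$$

Thus $\phi$ is the squared distance to the farthest corner of $\bar\Omega$, and $d$ is the $\ell_1$ distance to the nearest one. We have $|v_i-a_i|\le(L+|v_i|)-(L-|a_i|)$, with equality when $v_ia_i\le0$. Squaring and summing gives

$$|v-a|^2\le\phi(v)-L\,d(a),\tag{2.3}$$

$$|v-a|^2\ge\phi(v)-4L\,d(a)\qquad\text{if }v_ia_i\le0\text{ for all }i.\tag{2.4}$$

The corner region $\mathcal C(t)=\{a\in\bar\Omega:d(a)\le t\}$ has $2^D$ parts $\mathcal C_\sigma(t)$, indexed by sign vectors $\sigma\in\{\pm1\}^D$.

A *quadric* is the zero set of a nonzero polynomial of degree at most two. Spheres and hyperplanes are quadrics. By the Schwartz–Zippel bound, a quadric contains at most $2h^{D-1}$ cells of a box with $h$ cells per side.

**Two random models.** In the *Bernoulli model*, each cell of $\Omega$ belongs to $X$ independently with probability $p$. Its most likely size is $N$. Passing from this model to the uniform one therefore multiplies a failure probability by at most $M+1$. In both models, $\Pr(S\subset X)\le p^{|S|}$ for every set $S$ of cells.

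### 2.1 A sweep with harmonic weights

Let $r_j(n)$ be the number of vectors in $\mathbb Z^j$ of squared length $n$. The divisor bound for $r_2$ gives

$$r_j(n)\le K^{j-2+o(1)}\qquad(j\ge2,\ n=O(K^2)).\tag{2.5}$$

To reach the order $K^2$ we must remove the factor $K^{o(1)}$. We do so by ignoring distances with unusually many representations.

**Lemma 2.1** *Let $D\ge3$. There is $C_0=C_0(D)$ such that, in every box of integer vectors in $[-2K,2K]^D$ with $h\ge K^{1/3}$ vectors per side, at least half of the vectors $w$ satisfy $r_D(|w|^2)\le C_0K^{D-2}$.*

**Proof** See Appendix A.1.

Set $\rho=C_0K^{D-2}$ if $D\ge3$, and $\rho=K^{\epsilon/2}$ if $D=2$. Fix an order $\prec$ on $\bar\Omega\setminus\mathcal C(T)$ along which $\phi$ is non-increasing.

Let $A\subset\mathcal C(T)$ be a proposed set of anchors. For a cell $v\notin\mathcal C(T)$, fix a sign vector $\sigma$ with $\sigma_iv_i\le0$ for all $i$. The anchors used to test $v$, and their weights, are

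$$U_v=\{a\in A\cap\mathcal C_\sigma(T):\ t_2\le d(a)<T/4,\ \ r_D(|v-a|^2)\le\rho\},\qquad \omega(a)=\frac1{p\,d(a)^D}.$$

They define a weight on distances and a weight on cells:

$$w_v(y)=\sum_{a\in U_v:\ |v-a|^2=y}\omega(a),\qquad W_v(u)=\sum_{a'\in A}w_v(|u-a'|^2).$$

By (2.4),

$$w_v(y)\ne0\ \Longrightarrow\ y>\phi(v)-LT.\tag{2.6}$$

**Algorithm 1** Sweep

*Input:* frequencies $F$ and anchors $A\subset\mathcal C(T)$.

1. Set $S=A$.
2. Visit the cells $v\in\bar\Omega\setminus\mathcal C(T)$ in the order $\prec$. Add $v$ to $S$ if
$$\frac12\sum_yw_v(y)\big(F(y)-F_S(y)\big)-p\sum_{u\succ v}W_v(u)>\frac12W_v(v).\tag{2.7}$$
3. Return $\operatorname{Sweep}(F,A)=S$.

The analysis needs different cells to have nearly disjoint lists of distances to the anchors.

**Lemma 2.2** *There is an integer $k=k(D,\epsilon)$ with the following property. In the Bernoulli model, fix $g\in\mathcal G$ and $t\in\{T,8T\}$, and let $A=gX\cap\mathcal C(t)$. With probability $1-O(K^{-10D})$, for all distinct $u,v\in\bar\Omega\setminus A$, fewer than $k$ points $a\in A$ satisfy*

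$$|v-a|=|b-a'|\quad\text{for some }a'\in A,\ b\in A\cup\{u\}.$$

**Proof** See Appendix A.2.

**Lemma 2.3** *If $c_0=c_0(D,\epsilon)$ is small enough, then a uniform $N$-subset $X$ satisfies, with probability $1-O(1/K)$,*

$$\operatorname{Sweep}\big(F_X,\ gX\cap\mathcal C(T)\big)=gX\qquad\text{for all }g\in\mathcal G.\tag{2.8}$$

**Proof** See Appendix A.3.

### 2.2 Finding the anchors

A bounded number of anchors identifies the rest, through a membership test in the spirit of the intersection step of [12].

**Algorithm 2** uDGP on the grid

*Input:* $K$ and the frequencies $F$. Note that $N=F(0)$.

For every choice of $k$-element sets $B_\sigma\subset\mathcal C_\sigma(T)$, one for each $\sigma$:

1. Form $A=\bigcup_\sigma\{v\in\mathcal C_{-\sigma}(T):F(|v-b|^2)>0\text{ for all }b\in B_\sigma\}$.
2. Compute $S=\operatorname{Sweep}(F,A)$.
3. If $S\subset\Omega$ and $F_S=F$, return $S$ and stop.

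**Lemma 2.4** *Algorithm 2 runs in time $K^{O(1)}$. On input $F_X$, it returns a set with probability $1-O(1/K)$.*

**Proof** There are $K^{O(1)}$ choices, and each sweep uses polynomially many operations on rational numbers of polynomial length.

Outside an event of probability $O(1/K)$, three things hold: (2.8), the conclusion of Lemma 2.2 for $X\cap\mathcal C(8T)$, and, by Chernoff's bound, $|X\cap\mathcal C_\sigma(T)|\ge k$ for every $\sigma$.

Consider a choice with all $B_\sigma\subset X$. Clearly $A\supset X\cap\mathcal C(T)$. Every tested squared distance is at least $4DL^2-8LT$, so by (2.3) a pair of $X$ realizing it lies in $\mathcal C(8T)$. A cell of $A\setminus X$ would thus contradict Lemma 2.2. Hence $A=X\cap\mathcal C(T)$, and this sweep returns $X$. ∎

## 3 Uniqueness of the global optimum

### 3.1 Below the threshold

Define two central regions and a cutoff:

$$\mathcal Z_j=\{v\in\bar\Omega:\phi(v)\le DL^2+jLt_4\}\quad(j=1,2),\qquad y_*=DL^2-Lt_6/2 .$$

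Since $\phi(v)=DL^2+2L\|v\|_1+|v|^2$, both regions contain the cells with $\|v\|_1\le t_4/3$, and both lie in $\{\|v\|_1\le t_4\}$. For $v\in\mathcal Z_2$ and $b\in\mathcal C_\sigma(t_6)$,

$$|v-b|^2=DL^2-2L\big(\langle\sigma,v\rangle+d(b)\big)+|v+L\sigma-b|^2,\tag{3.1}$$

and the last term lies in $[0,4t_6^2]$.

For a set $X$ and an arbitrary proposal $A'\subset\mathcal C(T)$, put

$$S(A')=\operatorname{Sweep}(F_X,A')\setminus\mathcal Z_2,$$

$$\Gamma(A')=\{y>y_*:F_{S(A')}(y)\ne F_{X\setminus\mathcal Z_1}(y)\},$$

$$V(A')=\{v\in X\cap\mathcal Z_1:\ |v-b|^2\notin\Gamma(A')\text{ for all }b\in X\cap\mathcal C(t_5)\}.$$

The set $\Gamma(A')$ records where the outer part of the proposed solution disagrees with the outer part of $X$. The set $V(A')$ consists of the central points whose distances to the corner points avoid these disagreements.

Write $P=X\cap(\mathcal Z_2\cup\mathcal C(t_6))$. Let $e_u$ be the indicator vector of the cell $u$, and let $\sigma(b)$ be the sign vector of $b$. Call an $N$-subset $X\subset\Omega$ *regular* if it has the following five properties.

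**(R1)** It satisfies (2.8).

**(R2)** $|X\cap\mathcal C(T)|\le\lambda^{3D+1}$, $|P|\le\lambda^{7D}$, and $|X\cap\mathcal Z_2|<\lambda^{4D+1}<|X\cap\mathcal C_\sigma(t_5)|$ for all $\sigma$.

**(R3)** At each corner of $\Omega$, the points of $X$ in the corner box with $t_1$ cells per side are not contained in a quadric, and their differences generate $\mathbb Z^D$.

**(R4)** Distinct two-element subsets of $P$ have distinct lengths. Moreover, suppose that $v_i\in X\cap\mathcal Z_2$ and $b_i\in X\cap\mathcal C(t_6)$ for $1\le i\le4$, and that $y_i=|v_i-b_i|^2$ satisfy $|y_1+y_2-y_3-y_4|\le t_6^2$. Then

$$e_{b_1}+e_{b_2}=e_{b_3}+e_{b_4},\tag{3.2}$$

$$e_{v_1}\sigma(b_1)^T+e_{v_2}\sigma(b_2)^T=e_{v_3}\sigma(b_3)^T+e_{v_4}\sigma(b_4)^T.\tag{3.3}$$

**(R5)** Whenever $|A'|\le\lambda^{3D+1}$ and $|\Gamma(A')|\le2\lambda^{14D}$, the set $V(A')$ affinely spans $\mathbb R^D$.

**Lemma 3.1** *A uniform $N$-subset is regular with probability $1-O(K^{-\delta/2})$.*

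**Proof** See Appendix A.4.

**Lemma 3.2** *If $X$ and $X'$ are regular and $F_X=F_{X'}$, then $X'=gX$ for some $g\in\mathcal G$.*

**Proof** See Appendix A.5.

A counting argument removes the regularity assumption on the competitor and gives the main result.

**Theorem 3.3** *For every $D\ge2$ and $0<\epsilon\le1$ there is $c_0>0$ such that the following holds. Let $X$ be a uniformly random $N$-subset of $\{0,\dots,K\}^D$, where*

$$K^\epsilon\le N\le\min\{c_0K^2,\ K^{D-\epsilon}\}.$$

*With probability tending to one as $K\to\infty$, every subset $X'$ of the grid with $F_{X'}=F_X$ is congruent to $X$, and Algorithm 2 returns such a subset in time $K^{O(1)}$.*

**Proof** See Appendix A.6.

For $D\ge3$ the condition $N\le K^{D-\epsilon}$ is automatic.

### 3.2 Above the threshold

The order $K^2$ cannot be improved when $D\ge3$. The proof adapts the counting argument of Erdős and Rényi for coin weighing [5]. Pigeonhole arguments have also been used to find homometric sets in graphs [1].

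**Theorem 3.4** *For every $D\ge3$ and $\gamma>0$ there is $c_1>0$ such that the following holds. Let $X$ be a uniformly random $N$-subset of $\{0,\dots,K\}^D$, where*

$$(1+\gamma)\frac{|\mathcal R|}{D-2}\le N\le\frac M2 .$$

*With probability tending to one, at least $\binom MN^{c_1}$ mutually noncongruent subsets of the grid have frequencies $F_X$.*

**Proof** See Appendix A.7.

In three dimensions, uniqueness thus fails once the points outnumber the distinct distances of the grid by any fixed factor greater than one, up to half occupancy.

## 4 Conclusion

In every fixed dimension $D\ge3$, the exact distance distribution determines a random subset of the grid up to a threshold of order $K^2$ points, and a polynomial-time algorithm attains this order. The same threshold governs uniqueness of the global optimizer of (1.2).

The constants in Theorems 3.3 and 3.4 do not match. We have not treated noise, sets with $K^{o(1)}$ points, planar sets with $K^{2-o(1)}$ points, or competitors outside the grid. The exponent in the running time of Algorithm 2 is large, and we do not know whether projected gradient descent on (1.2) reaches the same order.

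## A Proofs

### A.1 Lemma 2.1

**Proof** We use three classical bounds [8]:

$$r_D(n)=O(n^{D/2-1})\ \ (D\ge5),\qquad r_4(n)\le8\sigma_1(n),\qquad r_3(n)\le12H(4n).$$

Here $\sigma_1$ is the sum of divisors and $H$ is the Hurwitz class number. The first bound settles $D\ge5$.

Discard $w=0$, write $n=|w|^2$, and let $q$ range over primes. Put $\Sigma_1(n)=\sum_{q\mid n}1/q$. The primes $q>\log K$ contribute $O(1)$, since $n$ has $O(\log K)$ prime factors. A smaller prime divides $n$ for a fraction at most $2/q+2/h$ of the box, as one sees by fixing all coordinates but one. So $\Sigma_1$ has bounded average over the box. Since $r_4(n)\le CK^2e^{\Sigma_1(n)}$, Markov's inequality settles $D=4$.

Let $D=3$, and write $-4n=\Delta f^2$ with $\Delta$ a fundamental discriminant. The class number formula [4] gives

$$H(4n)=\frac{\sqrt{|\Delta|}}\pi L(1,\chi_\Delta)\sum_{m\mid f}\mu(m)\chi_\Delta(m)\sigma_1(f/m).$$

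The sum is at most $f\prod_{q\mid f}\frac{1+1/q}{1-1/q}$. Therefore

$$r_3(n)\le CK\,L(1,\chi_\Delta)\,e^{2\Sigma_1(n)}.\tag{A.1}$$

Put $Q=48K^2$ and $z=(\log Q)^{160}$. We use the following case of [7, Proposition 2.2], a result that goes back to Elliott, with the parameter there set to 20. For all but at most $Q^{1/10}$ primitive characters $\chi$ of modulus at most $Q$,

$$L(1,\chi)=(1+o(1))\prod_{q\le z}\big(1-\chi(q)/q\big)^{-1}.$$

Over the box, $|w|$ varies by $O(h)$. Each exceptional $\Delta$ thus allows $O(h)$ values of $f=2|w|/\sqrt{|\Delta|}$. By (2.5) with $j=2$, each value of $n$ is taken by at most $hK^{o(1)}$ vectors of the box. The exceptional characters therefore affect at most $h^2K^{1/5+o(1)}=o(h^3)$ vectors.

For odd $q\nmid n$, the value $\chi_\Delta(q)$ is the Legendre symbol $\left(\frac{-n}q\right)$. For the remaining vectors, (A.1) gives

$$r_3(n)\le CKe^{3\Sigma_1(n)+\Sigma_2(n)},\qquad \Sigma_2(n)=\sum_{2<q\le z}\frac1q\left(\frac{-n}q\right).$$

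Let $m_q$ be the average of $\left(\frac{-|w|^2}q\right)$ over $(\mathbb Z/q)^3$. The sum $\sum_{x\bmod q}\left(\frac{x^2+b}q\right)$ equals $-1$ unless $q\mid b$, and $q\mid w_2^2+w_3^2$ holds for at most $2q$ pairs of residues. Hence $|m_q|\le3/q$.

For $q\ne q'$, the Chinese remainder theorem shows that the product of the two symbols has average $m_qm_{q'}+O(z^2/h)$ over the box. The average of $\Sigma_2^2$ is then at most

$$\sum_qq^{-2}+\Big(\sum_q3q^{-2}\Big)^2+O(z^4/h)=O(1).$$

By Markov's inequality, $3\Sigma_1+|\Sigma_2|\le C$ on three quarters of the box. Removing the exceptional vectors leaves at least half. ∎

### A.2 Lemma 2.2

**Proof** Let $j=\lceil24D/\delta\rceil$ and $k=3j$, and fix $u\ne v$. Suppose that $u,v\notin A$ and that $k$ points $a$ satisfy the condition. We can greedily select $j$ witnessing triples $(a_i,a_i',b_i)$ such that $a_i$ occurs in no earlier triple.

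We bound the expected number of such sequences by adding one triple at a time. Each new cell other than $u$ contributes a factor $p$. Each of $a_i'$ and $b_i$ is an earlier cell, the cell $u$, equal to $a_i$, or another new cell. These choices have total weight $O((1+p|\mathcal C(t)|)^2)=O(\lambda^{6D})$.

Given these choices, the equation $|v-a_i|=|b_i-a_i'|$ confines $a_i$ to a quadric:

- If neither $a_i'$ nor $b_i$ equals $a_i$, then $a_i$ lies on a sphere about $v$.
- If exactly one equals $a_i$, then $a_i$ lies on the bisector of $v$ and a cell different from $v$.
- If both equal $a_i$, then $a_i=v$, which is excluded.

The choice of $a_i$ thus has weight $O(pt^{D-1})=O(\lambda^{3D}/\ell)$. By (2.2), each triple has total weight at most $K^{-\delta/2}$, so the expectation is at most $K^{-12D}$. A union bound over the $O(K^{2D})$ pairs $(u,v)$ finishes the proof. ∎

### A.3 Lemma 2.3

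**Proof** Work in the Bernoulli model. Fix $g\in\mathcal G$ and $v\notin\mathcal C(T)$, and put

$$Y=gX,\qquad A=Y\cap\mathcal C(T),\qquad s=\sum_{a\in U_v}\omega(a),\qquad \xi=\sum_{u\succ v}(1_Y(u)-p)W_v(u).$$

**Step 1: the test is linear.** Suppose that all decisions before $v$ are correct. A pair counted by $F_Y-F_S$ has an endpoint $u\succeq v$, so $\phi(u)\le\phi(v)$. If its squared length has nonzero weight $w_v$, then (2.3) and (2.6) put the other endpoint in $A$.

The left side of (2.7) therefore equals $1_Y(v)W_v(v)+\xi$. Since $W_v(v)\ge s$, the decision at $v$ is correct whenever $|\xi|<s/2$. The quantities $\xi$ and $s$ do not depend on the earlier decisions.

**Step 2: typical anchors.** Let $\sigma$ be the sign vector chosen for $v$. For $h=t_2,2t_2,4t_2,\dots$ with $2Dh<T/4$, consider the box of cells $a\in\mathcal C_\sigma(T)$ with $h<L-|a_i|\le2h$ for all $i$. There are at least $c\log K$ such boxes. They are disjoint and lie in $g\Omega$.

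At least half of the cells of each box satisfy $r_D(|v-a|^2)\le\rho$. For $D=2$ this follows from (2.5). For $D\ge3$ it follows from Lemma 2.1, because $h\ge\ell\ge K^{1-2/D}\ge K^{1/3}$.

By Chernoff's bound, $Y$ contains at least $ph^D/4$ of these cells except with probability $\exp(-c\lambda^{2D})$. Each has weight at least $1/(p(2Dh)^D)$, so each box contributes at least a positive constant to $s$. Applying Chernoff's upper bound as well, we obtain, with probability $1-O(K^{-10D})$,

$$s\ge c\log K,\qquad |A\cap\mathcal C(t)|\le Cpt^D\quad\text{for all integers }t\in[t_2,T].\tag{A.2}$$

Condition on an $A$ satisfying (A.2) and the conclusion of Lemma 2.2. The indicators in $\xi$ remain independent.

**Step 3: the mean.** Only cells outside $g\Omega$ contribute to $\mathbb E\xi$. They lie on $2Dt_1$ hyperplanes normal to the coordinate axes. We have $\omega\le1$ on $U_v$ and $|A|^2\le\lambda^{7D}$. For $D\ge3$, (2.5) and $p\le K^{2-D}$ give

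$$|\mathbb E\xi|\le p\,\lambda^{7D}\,t_1K^{D-3+o(1)}\le\lambda^{7D+1}\ell K^{-1+o(1)}=o(1).$$

For $D=2$, they give $|\mathbb E\xi|\le p\lambda^{14}K^{o(1)}$, which is $o(1)$ because $p\le K^{-\epsilon}$.

**Step 4: the fluctuation.** Fix $u\succ v$. Applying Lemma 2.2 with $u$ and $v$ in both roles shows that at most $k^2$ pairs $(a,a')\in A^2$ satisfy $|v-a|=|u-a'|$. Hence $W_v(u)\le k^2\lambda^{-2D}$, and the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\xi\le pk^2\sum_{a\in U_v}\omega(a)^2\ \#\{(a',u):a'\in A,\ u\succ v,\ |u-a'|=|v-a|\}.$$

For a pair counted here, (2.3) and (2.4) imply

$$\phi(v)-4Ld(a)\le|u-a'|^2\le\phi(v)-Ld(a').$$

Thus $d(a')\le4d(a)$. By (A.2) there are at most $C/\omega(a)$ choices of $a'$, and each allows at most $\rho$ choices of $u$. It follows that $\operatorname{Var}\xi\le Cp\rho s$. Bernstein's inequality now yields

$$\Pr\big(|\xi-\mathbb E\xi|\ge s/4\big)\le2\exp\Big(-\frac{c\log K}{p\rho+\lambda^{-2D}}\Big),$$

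where $c$ does not depend on $c_0$.

We have $p\rho\le C_0c_0$ for $D\ge3$, and $p\rho=o(1)$ for $D=2$. For small $c_0$ the bound is therefore $O(K^{-10D})$. Take a union bound over the $O(K^{2D})$ pairs $(g,v)$ and pass to the uniform model. Induction along $\prec$, using Step 1, gives (2.8). ∎

### A.4 Lemma 3.1

**Proof** Property (R1) is Lemma 2.3. In the Bernoulli model, Chernoff's bound shows that (R2) fails with probability smaller than every negative power of $K$. We prove the same for (R3) and (R5), so these properties transfer to the uniform model. We treat (R4) directly in the uniform model.

**(R3).** The polynomials of degree at most two that vanish on a set of cells are determined by at most $\binom{D+2}2$ of those cells. So there is a fixed list of $K^{O(1)}$ quadrics such that every subset of $\Omega$ contained in a quadric is contained in a listed one. There is a similar list of hyperplanes.

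Suppose that the points in a corner box affinely span $\mathbb R^D$, but their differences generate a proper subgroup. Its index is at most $D!\,t_1^D$. The points then satisfy a nontrivial linear congruence modulo a prime $q\le D!\,t_1^D$, in coordinates measured from the corner. There are $K^{O(1)}$ such congruences.

Each listed quadric and each congruence misses at least a third of the box. The probability that $X$ avoids that third is at most $\exp(-\lambda^D/3)$. A union bound gives (R3).

**(R4).** The region $\mathcal Z_2\cup\mathcal C(t_6)$ contains $O(\lambda^{6D})$ points in expectation. If two distinct pairs have equal length, some point belongs to only one of them, and the other points confine it to a sphere. The expected number of such coincidences is

$$O(\lambda^{18D}\,pt_6^{D-1})=O(\lambda^{24D}/\ell).$$

For the second assertion, (3.1) shows that

$$\Xi=\sum_{i=1}^4\pm\big(\langle\sigma(b_i),v_i\rangle+d(b_i)\big),\qquad\text{with signs }(+,+,-,-),$$

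satisfies $|\Xi|\le Ct_6^2/L$. Fix the sign vectors and the pattern of equalities among the eight points. There are $O(1)$ choices.

If (3.2) or (3.3) fails, then $\Xi$ is a nonconstant affine function of one of the distinct points, with integer linear coefficients. Given everything else, one coordinate of that point has $O(1+t_6^2/L)$ possible values. The expected number of violations is therefore

$$O\big(\lambda^{42D}\,pt_6^{D-1}(1+t_6^2/L)\big)=O\big(\lambda^{48D}(1/t_6+t_6/L)\big).$$

Both expectations are $O(K^{-\delta/2})$ by (2.2).

**(R5).** The sweep visits all cells outside $\mathcal Z_2$ before any cell of $\mathcal Z_2$. By (2.6), these decisions read $F_X(y)$ only for $y>DL^2+Lt_4$. By (2.3), no pair of such a length has an endpoint in $\mathcal Z_1$. Hence $S(A')$ and $\Gamma(A')$ depend only on $A'$ and $X\setminus\mathcal Z_1$. This holds whether or not the proposal $A'$ is correct.

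Condition on $X\setminus\mathcal Z_1$. By (R2) we may assume $|X\cap\mathcal C(t_5)|\le\lambda^{7D}$. Fix an $A'$ as in (R5) and a listed hyperplane.

The cells excluded from $V(A')$ by the distance condition lie on at most $2\lambda^{21D}$ spheres. These spheres and the hyperplane cover $O(\lambda^{21D}t_4^{D-1})=o(|\mathcal Z_1|)$ cells of $\mathcal Z_1$. So $V(A')$ lies in the hyperplane with probability at most $\exp(-c\lambda^{4D})$.

There are $\exp(O(\lambda^{3D+1}\log K))$ choices of $A'$ and the hyperplane. Since $3D+1<4D$, a union bound gives (R5). ∎

### A.5 Lemma 3.2

**Proof** Put $A'=X'\cap\mathcal C(T)$, $B=X\cap\mathcal C(t_5)$ and $B_\sigma=X\cap\mathcal C_\sigma(t_5)$. Form $\Gamma=\Gamma(A')$ and $V=V(A')$ with respect to $X$.

**Step 1: matching edges.** Property (R1) for $X'$ gives $S(A')=X'\setminus\mathcal Z_2$. Since $F_X=F_{X'}$,

$$\big[F_X-F_{X\setminus\mathcal Z_1}\big]-\big[F_{X'}-F_{X'\setminus\mathcal Z_2}\big]=F_{S(A')}-F_{X\setminus\mathcal Z_1}.\tag{A.3}$$

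By (2.3), a pair with one endpoint in $\mathcal Z_2$ and squared length above $y_*$ has its other endpoint in $\mathcal C(t_6)$. By (R2), each bracket is therefore nonzero for at most $\lambda^{14D}$ values $y>y_*$. Thus $|\Gamma|\le2\lambda^{14D}$, and (R5) shows that $V$ affinely spans $\mathbb R^D$. In particular, $|V|\ge3$.

Let $v\in V$, $b\in B$ and $y=|v-b|^2$. Then $y>y_*$ by (3.1), and $y\notin\Gamma$. The first bracket in (A.3) is positive at $y$, so the second is too. We can therefore choose

$$\alpha(v,b)\in X'\cap\mathcal Z_2,\qquad \beta(v,b)\in X'\cap\mathcal C(t_6),\qquad |\alpha(v,b)-\beta(v,b)|=|v-b|.$$

**Step 2: matching vertices.** As in the generic theory [3], relations among the distances reveal which edges share a vertex. Fix $\sigma$. For $u,v\in V$ and $b,b'\in B_\sigma$,

$$\big|\,|v-b|^2+|u-b'|^2-|v-b'|^2-|u-b|^2\,\big|=2|\langle v-u,b-b'\rangle|\le8t_4t_5\le t_6^2.$$

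So (R4) for $X'$ applies to the four matched edges.

For fixed $v$, the distances $|v-b|$ with $b\in B_\sigma$ are distinct, and there are more than $|X'\cap\mathcal Z_2|$ of them. Hence $\beta(v,\cdot)$ is not constant on $B_\sigma$. Given $b$, choose $b'$ with $\beta(v,b')\ne\beta(v,b)$. Identity (3.2) reads

$$e_{\beta(v,b)}+e_{\beta(u,b')}=e_{\beta(v,b')}+e_{\beta(u,b)},$$

and it forces $\beta(u,b)=\beta(v,b)$. We may thus write $\beta(b)$.

For arbitrary $b,b'\in B_\sigma$, identity (3.3) now becomes

$$\big(e_{\alpha(v,b)}-e_{\alpha(u,b)}\big)\sigma(\beta(b))^T=\big(e_{\alpha(v,b')}-e_{\alpha(u,b')}\big)\sigma(\beta(b'))^T.$$

If $u\ne v$, then $|v-b|\ne|u-b|$, so $\alpha(v,b)\ne\alpha(u,b)$. Comparing nonzero rows shows that the set $\{\alpha(v,b),\alpha(u,b)\}$ does not depend on $b$. Intersecting these sets for two choices of $u$ shows that $\alpha(v,b)$ does not depend on $b\in B_\sigma$. We write $\alpha(v)$.

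**Step 3: rigidity at one corner.** This is the familiar role of quadrics in the rigidity of bipartite frameworks [2]. Choose affinely independent $v_0,\dots,v_D\in V$ and a point $b_0\in B_\sigma$. Subtracting squared distances gives

$$\langle\alpha(v_i)-\alpha(v_0),\ \beta(b)-\beta(b_0)\rangle=\langle v_i-v_0,\ b-b_0\rangle\qquad(1\le i\le D,\ b\in B_\sigma).$$

The set $B_\sigma$ includes the points of $X$ in a corner box of (R3), so it affinely spans $\mathbb R^D$. As $b$ varies, the vectors of right-hand sides thus span $\mathbb R^D$. Consequently the matrix with rows $\alpha(v_i)-\alpha(v_0)$ is invertible, and $\beta$ is the restriction of an affine map $g_\sigma$.

For $v\in V$, the polynomial $|g_\sigma z-\alpha(v)|^2-|z-v|^2$ has degree at most two in $z$ and vanishes on $B_\sigma$. By (R3) it is identically zero. Its quadratic part shows that $g_\sigma$ is an isometry, and setting $z=v$ gives $g_\sigma v=\alpha(v)$.

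**Step 4: joining the corners.** For distinct $u,v\in V$, the pairs $g_\sigma\{u,v\}$ lie in $X'\cap\mathcal Z_2$ and all have the same length. By (R4) they are the same pair for every $\sigma$. Since $|V|\ge3$, the maps $g_\sigma$ agree at every point of $V$. Since $V$ affinely spans, they are one isometry $g$, and $gB\subset X'\cap\mathcal C(t_6)$.

The differences of $B$ generate $\mathbb Z^D$. The linear part of $g$ is therefore an integer orthogonal matrix, hence a signed permutation, and the translation part is an integer vector. The set $B$ comes within $t_1$ of every face of $\Omega$, and $gB\subset\Omega$. It follows that $g\in\mathcal G$.

**Step 5: the whole set.** Exchanging the roles of $X$ and $X'$ gives $g'\in\mathcal G$ with $g'B'\subset P$, where $B'=X'\cap\mathcal C(t_5)$.

Maps in $\mathcal G$ change $d$ by at most $Dt_1$. So $g'g$ maps $X\cap\mathcal C(T)$ into $P$. The distances in $P$ are distinct, so $g'g$ fixes every pair of $X\cap\mathcal C(T)$, and hence every point. This set affinely spans by (R3), so $g'=g^{-1}$. We now have

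$$X'\cap\mathcal C(T)\subset B'\subset gX,\qquad gX\cap\mathcal C(T)\subset gB\subset X'.$$

Thus $gX\cap\mathcal C(T)=A'$. Applying (R1) to both sets gives $gX=\operatorname{Sweep}(F_X,A')=X'$. ∎

### A.6 Theorem 3.3

**Proof** Let $n_i(X)$ be the number of positions to which $X$ can be translated along the $i$-th axis while staying in $\Omega$. Then $\nu(X)=\prod_in_i(X)$ is the number of its translates in $\Omega$. Put $\kappa=\max\{1,K/N\}$.

**Step 1: the number of translates.** With probability $1-o(1)$, the set $X$ meets the outermost $\lceil\kappa\log K\rceil$ layers at every face. In that case $\nu(X)\le\nu_0:=(3\kappa\log K)^D$.

In the other direction, we claim that for positive integers $h_i$,

$$\Pr(n_i\le h_i\text{ for all }i)\le C\prod_i\min\{1,h_i/\kappa\}^2.\tag{A.4}$$

Only indices with $h_i<\kappa$ matter. For each of them, $X$ must meet two disjoint slabs, namely the outermost $h_i$ layers at the two faces normal to axis $i$.

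Choose a point of $X$ in each slab, and group the slabs that received the same point. The intersection of a group with directions in $I$ contains

$$N\prod_{i\in I}\frac{h_i}{K+1}\le\prod_{i\in I}\frac{h_i}\kappa$$

points in expectation. Using $\Pr(S\subset X)\le p^{|S|}$ and summing over the $O(1)$ groupings gives (A.4). Summing (A.4) over dyadic ranges of the $n_i$ then yields $\mathbb E\,\nu^{-3/2}\le C\kappa^{-3D/2}$.

**Step 2: irregular competitors are too few.** Call $F$ *ambiguous* if $F=F_X=F_{X'}$ for a regular $X$ and some $X'\subset\Omega$ not congruent to $X$. In that case $|X'|=F(0)=N$, and by Lemma 3.2 all $\nu(X')$ translates of $X'$ are irregular.

By Hölder's inequality and Lemma 3.1, the number of ambiguous vectors $F$ is therefore at most

$$\sum_{X'\text{ irregular}}\frac1{\nu(X')}\le\binom MN\Pr(X\text{ irregular})^{1/3}\big(\mathbb E\,\nu^{-3/2}\big)^{2/3}\le C\binom MNK^{-\delta/6}\kappa^{-D}.$$

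Again by Lemma 3.2, each $F$ comes from at most $2^DD!\,\nu_0$ regular sets with $\nu\le\nu_0$. The probability that $X$ is such a set and $F_X$ is ambiguous is thus $O(K^{-\delta/6}\log^DK)$.

With Step 1 and Lemma 3.1, this proves uniqueness. By Lemma 2.4, Algorithm 2 returns a subset of $\Omega$ with frequencies $F_X$ with probability $1-O(1/K)$, and that subset is then congruent to $X$. ∎

### A.7 Theorem 3.4

**Proof** Suppose that a fixed family $\mathcal F$ contains $F_X$ with probability $1-o(1)$. The vectors in $\mathcal F$ that are shared by fewer than $\binom MN/(K|\mathcal F|)$ sets have total probability at most $1/K$. A congruence class has at most $M^{D+1}$ members in $\Omega$, since a congruent copy of a set is determined by the images of an affine basis of that set. It therefore suffices to find $\mathcal F$ with

$$\log|\mathcal F|\le\Big(\frac1{1+\gamma}+o(1)\Big)\log\binom MN.\tag{A.5}$$

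Any $c_1<\gamma/(1+\gamma)$ will then do.

**Case $N\ge K^2\log^2K$.** Take all vectors with entries in $\{0,\dots,N^2\}$. Then $\log|\mathcal F|=O(K^2\log K)=o(N)$, while $\log\binom MN\ge N\log2$.

**Case $N<K^2\log^2K$.** Here $N=K^{2+o(1)}$. In the uniform model, the occupancy indicators of two disjoint pairs of cells are negatively correlated. Counting equal and overlapping pairs and using (2.5), we get, uniformly in $y$,

$$\operatorname{Var}F_X(y)\le C\big(Mr_D(y)p^2+Mr_D(y)^2p^3\big)\le K^{2+o(1)}.$$

By Markov's inequality, there is $h=K^{1+o(1)}$ such that $\|F_X-\mathbb EF_X\|_1\le|\mathcal R|h$ with probability $1-o(1)$. Let $\mathcal F$ be the set of integer vectors in this ball. It has at most $(Ch)^{|\mathcal R|}$ elements, so

$$\log|\mathcal F|\le(1+o(1))|\mathcal R|\log K.$$

On the other hand,

$$\log\binom MN\ge N\log\frac MN=(D-2+o(1))N\log K\ge(1+\gamma+o(1))|\mathcal R|\log K.$$

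This proves (A.5). ∎
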